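# What Active Mean Fields Certify: Sharp Bounds on the Exact Posterior and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Active Mean Fields (AMF) approach obtains label probabilities for binary segmentation from one Rudin–Osher–Fatemi (ROF) denoising of the log-likelihood ratios. We ask what these probabilities imply about the exact posterior. We answer this when boundary length is a weighted graph cut and ROF uses the matching graph total variation. First, we determine the range of each exact marginal over all data and weights that produce a given AMF output. For the class of graphs of maximum degree $\Delta\ge3$, this yields a sharp confidence threshold. For $\Delta=4$, an AMF confidence of $27/31$ guarantees an exact probability of at least $4/7$, while on suitable trees any lower confidence allows an exact probability arbitrarily close to zero. Second, we give sharp averaged guarantees on all graphs. In particular, AMF underestimates the expected number of mislabeled pixels by at most a factor of two. Third, we show that the same threshold is computational. If all confidences exceed it by a fixed margin, the exact posterior can be approximated in polynomial time at any regularization strength. At any fixed lower confidence level, the problem is #BIS-hard on graphs of maximum degree $\Delta$.

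## 1. Introduction

Niethammer, Pohl, Janoos and Wells [1] approximate the posterior of a binary segmentation under a boundary length prior by a product distribution. Their AMF approach denoises the log-likelihood ratios with the ROF model [2] and applies a sigmoid to the result. Suppose that it reports a foreground probability of 95% at some pixel. How small can the probability be under the exact posterior?

This paper answers that question for the discrete model, without assumptions on the image or on the strength of the prior. The answer has a phase transition, and the same transition governs the complexity of inference in the exact model.

### 1.1. Motivations

The comparison of the two distributions in [1] concerns whole labelings. They share a mode, and their probability ratios agree on the level sets of the ROF solution. Users of a probability map, however, read off single pixels, areas and expected errors. These are sums over exponentially many labelings, and [1] examines the area only by simulation. It is therefore natural to ask which statements about such sums follow from the AMF output alone.

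There is also a computational reason. The exact posterior is a ferromagnetic Ising model with fields of both signs, for which no general polynomial-time approximation scheme is known. The AMF output is cheap to compute and might identify the tractable instances.

### 1.2. Contributions

Let $\theta_i$ be the AMF foreground probability of pixel $i$, and call $\max(\theta_i,1-\theta_i)$ its *confidence*. For $\Delta\ge3$ put

$$c_\Delta=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-1)^{\Delta-1}+(\Delta-2)^{\Delta-2}},\qquad\text{so that } c_3=\frac45,\quad c_4=\frac{27}{31}.$$

For lengths given by weighted graph cuts, this article proves the following.

- **Single pixels.** Given the graph and the AMF output, the range of each exact marginal is determined by rooted subtree polynomials (Theorem 3.1). Over graphs of maximum degree $\Delta$, a confidence $c$ implies a positive lower bound on the exact probability if and only if $c\ge c_\Delta$ (Corollary 3.2).
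- **Regions.** On every graph, the pixels with confidence at least $c>1/2$ have average posterior accuracy at least $c\,(1-\ln c/\ln(1-c))$. The expected number of mislabeled pixels is at most twice the AMF estimate. Both bounds are sharp (Theorem 4.1).
- **Computation.** On graphs of maximum degree $\Delta$, approximate inference takes polynomial time if all confidences are at least a fixed $c>c_\Delta$. Less confident pixels may be present, at a cost exponential in the treewidth of a graph that they define. Below $c_\Delta$ the problem is #BIS-hard, even for a constant AMF output (Theorem 5.1).

### 1.3. Background

Level sets of graph ROF solutions are minimum cuts, and the solution can be computed by parametric maximum flow [3]. On a graph, AMF coincides with the L-Field approximation of Djolonga and Krause [4, 5], which minimizes a Rényi divergence of infinite order. They bound marginals by quotients of bounds on partition functions, whose gaps can grow exponentially with the image size. Shpakova and Bach [6] improved the upper bound on the partition function. We know of no earlier sharp, size-independent bounds on the exact marginals in terms of the AMF or L-Field output.

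Jerrum and Sinclair [7] gave a fully polynomial randomized approximation scheme (FPRAS) for ferromagnetic Ising models whose fields have one sign. With mixed signs the problem is equivalent to #BIS, approximately counting independent sets in bipartite graphs [8, 9]. A subexponential algorithm was found recently [10], but whether #BIS has an FPRAS is open.

Helmuth et al. [11] treat mixed fields that are large relative to the coupling $\lambda$, either everywhere or with high probability. In our notation, their deterministic condition is $|\psi_i|\ge\Delta\lambda+\ln\Delta$. Our condition holds whenever $|\psi_i|\ge\Delta\lambda+\ln\Delta+1$, and it also allows $\lambda$ to be arbitrarily large relative to the fields. Field thresholds are also known for ferromagnetic two-spin systems with one symmetric interaction on all edges [12, 13, 14]. Those thresholds depend on the interaction. Here the effective interactions are asymmetric and vary from edge to edge, and the threshold depends only on $\Delta$. Cluster expansions [15] would handle sufficiently high confidence, but their standard convergence criterion stops short of $c_\Delta$.

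Several of our tools are classical. We use a random constraint representation in the manner of Edwards and Sokal [21], disagreement percolation [18], Dobrushin's induction for partition function ratios [19], and the interpolation method of Barvinok [16] and Patel and Regts [17]. Shao and Shi [20] also derive zero-freeness from couplings. Liu, Lu and Zhang [12] used gadgets that amplify a field to prove #BIS-hardness.

### 1.4. Approach

We read the ROF optimality conditions in reverse. They describe every posterior with a given AMF output as the AMF distribution multiplied by penalties for violating implications between neighboring labels. The worst case for a pixel is a tree of strict implications pointing toward it.

> One comparison decides both the pixelwise guarantee and the complexity: the AMF odds of an error against the growth rate of rooted subtrees. When the odds are small enough, errors form small clusters at every regularization strength. Otherwise a tree can amplify them until the label is reversed.

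### 1.5. Structure of the Article

Section 2 specifies the model and describes all posteriors with a given AMF output. Section 3 treats single pixels and Section 4 treats regions. Section 5 establishes the computational threshold, and Section 6 concludes. The appendix proves the zero-freeness result needed by the algorithm.

## 2. The Exact Posterior and Its AMF Approximation

This section defines the two distributions (Sections 2.1 and 2.2), relates them (Section 2.3), and recalls two correlation inequalities (Section 2.4).

### 2.1. Probability Model

Let $G=(V,E)$ be a finite simple graph with $n$ vertices, called pixels. An *instance* consists of $G$, weights $\lambda_{ij}=\lambda_{ji}\ge0$ on its edges, and log-likelihood ratios $\psi\in\mathbb R^V$. It is *uniform* if all weights are equal. The exact posterior on labelings $z\in\{0,1\}^V$ is

$$P(z)=\frac1Z\exp\big(\langle\psi,z\rangle-L(z)\big),\qquad L(u)=\sum_{\{i,j\}\in E}\lambda_{ij}|u_i-u_j|.$$

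### 2.2. AMF and ROF

The AMF approximation is the product distribution $Q$ whose marginals $\theta$ minimize

$$\sum_i\big[\theta_i\ln\theta_i+(1-\theta_i)\ln(1-\theta_i)-\psi_i\theta_i\big]+L(\theta).$$

With $\sigma(t)=1/(1+e^{-t})$, the minimizer is

$$\theta_i=\sigma(\phi_i),\qquad \phi=\arg\min_u\ \tfrac12\|u-\psi\|_2^2+L(u).\tag{2.1}$$

Indeed, the two optimality conditions agree because the subdifferential of $L$ depends only on the order of the coordinates. This is the discrete form of the connection found in [1]. Our results concern (2.1), and not discretizations of ROF that take Euclidean norms of finite differences.

The AMF segmentation is $\hat z_i=\mathbf 1[\phi_i>0]$. Its exact and estimated error probabilities are

$$p_i=P(z_i\ne\hat z_i),\qquad q_i=Q(z_i\ne\hat z_i)=\sigma(-|\phi_i|).$$

We often use the symmetry $(z,\psi,\phi)\mapsto(1-z,-\psi,-\phi)$.

### 2.3. Posteriors with a Given AMF Solution

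Call a family $a=(a_{ij})$, indexed by ordered pairs of neighbors, *compatible* with $\phi$ if $0<a_{ij}\le1$ always and $a_{ij}=1$ whenever $\phi_i>\phi_j$.

**Lemma 2.1.** *The instances on $G$ with ROF solution $\phi$ are exactly those of the form*

$$\lambda_{ij}=-\tfrac12\ln(a_{ij}a_{ji}),\qquad \psi_i=\phi_i+\tfrac12\sum_{j\sim i}\ln\frac{a_{ij}}{a_{ji}}$$

*with $a$ compatible with $\phi$. For such an instance,*

$$e^{\langle\psi,z\rangle-L(z)}=e^{\langle\phi,z\rangle}\prod_{i\sim j:\ z_i=1,\ z_j=0}a_{ij}.\tag{2.2}$$

*Proof.* Optimality in (2.1) means that $\psi_i=\phi_i+\sum_{j\sim i}f_{ij}$ for some $f$ with $f_{ij}=-f_{ji}$ and $|f_{ij}|\le\lambda_{ij}$, where $f_{ij}=\lambda_{ij}$ whenever $\phi_i>\phi_j$. The substitution $a_{ij}=e^{f_{ij}-\lambda_{ij}}$ turns these conditions into compatibility, and its inverse gives the stated formulas. An edge contributes $f_{ij}(z_i-z_j)-\lambda_{ij}|z_i-z_j|$ to $\langle\psi-\phi,z\rangle-L(z)$, which gives (2.2). ∎

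In particular, $P/Q$ is maximal at the indicator of every superlevel set of $\phi$. This is the discrete counterpart of the appendix of [1].

In terms of the background set $A=\{j:z_j=0\}$, equation (2.2) says that $P$ is proportional to the weight

$$\prod_{j\in A}e^{-\phi_j}\prod_{i\sim j:\ i\notin A,\ j\in A}a_{ij}.\tag{2.3}$$

Thus $a_{ij}$ penalizes a violation of the implication $j\in A\Rightarrow i\in A$. We draw this implication as an *arrow* $j\to i$, and call $A$ *closed* for a set of arrows if it violates none of them.

Most of our examples are *networks*, defined as follows. Take $\phi\equiv t>0$, put $x=e^{-t}$, and fix $\lambda>0$. Give each edge one of two markings:

- a single arrow $j\to i$, with $a_{ij}=e^{-2\lambda}$ and $a_{ji}=1$;
- a double arrow, with $a_{ij}=a_{ji}=e^{-\lambda}$.

By Lemma 2.1, a network is a uniform instance with constant AMF output $\sigma(t)$. Each closed set has weight $x^{|A|}$, and all other sets together have weight at most $2^ne^{-\lambda}$. The total weight is $e^{-tn}Z$.

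### 2.4. Correlation Inequalities

A positive function $\mu$ on the subsets of a finite set is *log-supermodular* if $\mu(A\cup A')\mu(A\cap A')\ge\mu(A)\mu(A')$ for all $A,A'$. The weight (2.3) is an example.

The FKG inequality [22] states that increasing events are nonnegatively correlated under a log-supermodular distribution. Holley's inequality [23] concerns two positive distributions with $\mu_2(A\cup A')\mu_1(A\cap A')\ge\mu_1(A)\mu_2(A')$ for all $A,A'$. It states that every increasing event is at least as likely under $\mu_2$ as under $\mu_1$.

## 3. Guarantees for a Single Pixel

We determine the range of a marginal (Section 3.1), evaluate the worst case for bounded degree (Section 3.2), and give an example on the square lattice (Section 3.3).

### 3.1. The Range of a Marginal

For a tree $T$ rooted at $r$, with positive vertex weights $x_j$, define

$$R_T(x)=\sum_C\prod_{j\in C}x_j,$$

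where $C$ runs over the subtrees of $T$ containing $r$. If $T_1,\dots,T_d$ are the branches rooted at the children of $r$, then

$$R_T=x_r\prod_{l=1}^d(1+R_{T_l}).\tag{3.1}$$

A tree in $G$ rooted at $r$ is *ascending* if $\phi$ is nondecreasing along its paths away from $r$, and *descending* if $\phi$ is nonincreasing along them. Put

$$R_r^{\uparrow}=\max_{T\text{ ascending}}R_T(e^{-\phi}),\qquad R_r^{\downarrow}=\max_{T\text{ descending}}R_T(e^{\phi}).$$

**Theorem 3.1.** *Fix $G$, $\phi$ and a pixel $r$. As $\psi$ and the nonnegative edge weights range over all instances with ROF solution $\phi$, the values of $P(z_r=1)$ form an interval with endpoints*

$$\frac1{1+R_r^{\uparrow}}\qquad\text{and}\qquad\frac{R_r^{\downarrow}}{1+R_r^{\downarrow}}.$$

*The endpoints need not be attained.*

*Proof.* Let $\Omega$ be a random set of arrows that contains each $j\to i$ independently with probability $1-a_{ij}$. The second product in (2.3) is the probability that $A$ is closed for $\Omega$. Hence

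$$\frac{P(z_r=0)}{P(z_r=1)}=\frac{\mathbb E\,N_1(\Omega)}{\mathbb E\,N_0(\Omega)},$$

where $N_1$ and $N_0$ sum $\prod_{j\in A}e^{-\phi_j}$ over the closed sets that do and do not contain $r$, respectively.

Fix $\Omega$. Let $U$ consist of $r$ and all pixels with a directed path to $r$, and let $T$ be a spanning tree of $U$ made of arrows directed toward $r$. An arrow $j\to i$ can occur only if $\phi_j\ge\phi_i$, so $T$ is ascending.

Suppose that $A$ is closed and contains $r$. Then $A\cap U$ is a subtree of $T$ containing $r$. The set $A\setminus U$ omits $r$, and it is closed because no arrow enters $U$ from outside. These two parts determine $A$, so

$$N_1(\Omega)\le R_T(e^{-\phi})N_0(\Omega)\le R_r^{\uparrow}N_0(\Omega).$$

Taking expectations gives $P(z_r=1)\ge1/(1+R_r^{\uparrow})$.

Conversely, take an ascending tree $T$. Set $a_{ij}=\varepsilon$ when $j$ is a child of $i$, and $a_{ij}=1$ otherwise. This family is compatible with $\phi$, and the odds of $z_r=0$ tend to $R_T(e^{-\phi})$ as $\varepsilon\to0$. This identifies the lower endpoint, and symmetry gives the upper one. The values form an interval because the compatible families form a convex set on which the marginal is continuous. ∎

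For example, at a strict local maximum of $\phi$ the only ascending tree is $\{r\}$. There, AMF never overestimates the foreground probability.

### 3.2. The Confidence Threshold

For $\Delta\ge3$ define

$$x_\Delta=\frac{(\Delta-2)^{\Delta-2}}{(\Delta-1)^{\Delta-1}},\qquad t_\Delta=-\ln x_\Delta,\qquad\text{so that } c_\Delta=\sigma(t_\Delta).$$

**Corollary 3.2.** *Let $\Delta\ge3$, $t>0$ and $x=e^{-t}$. Take suprema over all instances of maximum degree at most $\Delta$ and all pixels $r$ with $|\phi_r|\ge t$.*

*(a) If $t\ge t_\Delta$, then $\sup p_r/(1-p_r)=\tau(1+\tau)$, where $\tau$ is the least positive solution of $\tau=x(1+\tau)^{\Delta-1}$.*

*(b) If $t<t_\Delta$, then $\sup p_r=1$.*

*Both suprema are approached by uniform instances on trees with $\phi\equiv t$.*

*Proof.* Put $\tau_0=0$ and $\tau_{h+1}=x(1+\tau_h)^{\Delta-1}$. By (3.1), $\tau_h$ equals $R_T(x)$ for the complete $(\Delta-1)$-ary tree with $h$ levels. The ball of radius $h$ in the $\Delta$-regular tree has $R_T(x)=x(1+\tau_h)^\Delta$.

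By symmetry assume $\phi_r\ge t$. Every ascending tree embeds in such a ball, and its vertex weights are at most $x$. Theorem 3.1 therefore bounds the odds of error by $\sup_h x(1+\tau_h)^\Delta$. Networks on these balls, with single arrows toward the root and $\lambda\to\infty$, approach this bound.

The sequence $\tau_h$ increases to the least positive fixed point if one exists, and to infinity otherwise. A fixed point exists exactly when $x\le\max_{\tau>0}\tau/(1+\tau)^{\Delta-1}$. This maximum is attained at $\tau=1/(\Delta-2)$ and equals $x_\Delta$. At a fixed point, $x(1+\tau)^\Delta=\tau(1+\tau)$. ∎

The guarantee is discontinuous in $t$. At $t_\Delta$ the odds of error are at most $(\Delta-1)/(\Delta-2)^2$, and below $t_\Delta$ they are unbounded.

We will also need a standard bound on connected sets (compare [24]). In a graph of maximum degree at most $\Delta$,

$$\sum_{C\ni i,\ C\text{ connected}}x_\Delta^{|C|}\le\frac{\Delta-1}{(\Delta-2)^2}\le2.\tag{3.2}$$

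To see this, lift a spanning tree of $C$ to the tree of non-backtracking walks from $i$. The lift is a rooted subtree of size $|C|$ that determines $C$, so the computation above applies.

### 3.3. The Square Lattice

The extremal trees of Corollary 3.2 do not fit in a pixel lattice. Nevertheless, labels can be reversed on a rectangular four-neighbor lattice with uniform weights, at every confidence $c\in(1/2,2/3)$.

Write $c=\sigma(t)$, so that $x=e^{-t}>1/2$. Let $T$ be a comb rooted at one end of a horizontal spine of $2k$ pixels. Attach vertical teeth of length $h$ on both sides of every second spine pixel. This is an induced subgraph of the lattice.

Put $\phi=t$ on $T$ and $\phi=M>t$ elsewhere. Use single arrows toward the root within $T$, single arrows from outside pixels into $T$, and double arrows on all remaining edges. With the penalties of Section 2.3, this is a uniform instance with ROF solution $\phi$. Letting $M\to\infty$ and then $\lambda\to\infty$, the odds of error at the root tend to

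$$R_T(x)\ge\big[x(1+x+\dots+x^h)\big]^{2k}.$$

Since $x/(1-x)>1$, the bracket exceeds one for large $h$, and the odds are unbounded in $k$.

## 4. Guarantees for Regions

Reversing one label requires many supporting pixels. This section turns that observation into averaged bounds on arbitrary graphs (Section 4.1) and shows that they are sharp (Section 4.2).

### 4.1. Accuracy, Expected Error and Area

**Theorem 4.1.** *The following hold for every instance.*

*(a) If $1/2<c<1$ and the set $S$ of pixels with confidence at least $c$ is nonempty, then*

$$\frac1{|S|}\sum_{i\in S}P(z_i=\hat z_i)\ \ge\ c\left(1-\frac{\ln c}{\ln(1-c)}\right).$$

*(b) The expected error and the expected area satisfy*

$$\sum_ip_i\le2\sum_iq_i,\qquad\Big|\mathbb E_P\sum_iz_i-\sum_i\theta_i\Big|\le\sum_iq_i.$$

*The bound in (a), for each $c$, and the factor 2 in (b) are best possible, even for uniform instances on trees.*

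*Proof of the bounds.* Let $S$ be one of the sets $\{\phi>0\}$, $\{\phi\le0\}$, $\{\phi\ge t\}$ or $\{\phi\le-t\}$, with $t>0$. Choose any numbers $\bar q_i\in[q_i,1/2]$ for $i\in S$. We claim that

$$\sum_{i\in S}\frac{\ln(1/\bar q_i)}{1-\bar q_i}\,(p_i-\bar q_i)^+\le\sum_{i\in S}\ln\frac1{1-\bar q_i}.\tag{4.1}$$

By symmetry, we may assume that $S$ is a superlevel set on which $\phi\ge0$ and $p_i=P(i\in A)$. Since $P/Q$ is maximal at $\mathbf 1_S$, every $Y\subseteq S$ satisfies

$$\frac{P(\mathbf 1_{S\setminus Y})}{P(\mathbf 1_S)}\le\prod_{i\in Y}e^{-\phi_i}\le\prod_{i\in Y}\frac{\bar q_i}{1-\bar q_i}.$$

Let $B=\{i\in S:p_i>\bar q_i\}$. The FKG inequality, followed by this estimate, gives

$$\begin{aligned}\prod_{i\in B}p_i&\le P(B\subseteq A)\le P(B\subseteq A\mid V\setminus S\subseteq A)\\&\le\sum_{B\subseteq Y\subseteq S}\ \prod_{i\in Y}\frac{\bar q_i}{1-\bar q_i}=\prod_{i\in B}\bar q_i\prod_{i\in S}\frac1{1-\bar q_i}.\end{aligned}$$

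Take logarithms. By concavity, $\ln(p/q)\ge\frac{p-q}{1-q}\ln(1/q)$ for $q\le p\le1$, and (4.1) follows.

For (a), write $c=\sigma(t)$ and set $\bar q_i=1-c$. Adding (4.1) for $\{\phi\ge t\}$ and $\{\phi\le-t\}$ bounds the average of $p_i$ by $1-c+c\ln c/\ln(1-c)$.

For (b), set $\bar q_i=q_i$. For $0<q\le1/2$ we have

$$\frac{\ln(1/q)}{1-q}\ge2\ln2,\qquad\ln\frac1{1-q}\le(2\ln2)\,q.$$

Thus (4.1) gives $\sum_S(p_i-q_i)\le\sum_Sq_i$. Since $p_i\ge0$, it follows that $|\sum_S(p_i-q_i)|\le\sum_Sq_i$. Apply this to $S=\{\phi>0\}$ and $S=\{\phi\le0\}$. The sum of the two quantities is $\sum_i(p_i-q_i)$, and their difference is the error in the expected area, up to sign. ∎

The proof uses only log-supermodularity and the maximality of $P/Q$ on superlevel sets. The latter also holds for L-Field, because the level sets of a minimum-norm base are tight [25]. The bounds therefore extend to L-Field [4, 5] for every positive log-supermodular distribution, including models with higher-order potentials.

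### 4.2. Sharpness

Let $c=\sigma(t)$ and $x=e^{-t}$. Consider a network consisting of a path of $k$ pixels joined by double arrows, together with $m$ leaves, each with a single arrow into the path. A closed set is either empty or consists of the path and any set of leaves. The nonempty closed sets have total weight

$$x^k(1+x)^m=(1-c)^k\,c^{-(k+m)}.$$

Let $k+m\to\infty$ with $k/(k+m)\to\beta$, where $0<\beta<\ln c/\ln(1-c)$. This weight then tends to infinity. Taking $\lambda$ large enough along the sequence, the average accuracy tends to $(1-\beta)c$. Letting $\beta$ increase to $\ln c/\ln(1-c)$ proves sharpness of (a).

As $c\downarrow1/2$, this limiting accuracy tends to zero while $q_i\to1/2$. So the factor 2 is sharp as well, which completes the proof of Theorem 4.1.

The table lists the guaranteed exact probabilities, rounded down.

| AMF confidence at least | 0.75 | 27/31 | 0.90 | 0.95 | 0.99 |
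|---|---|---|---|---|---|
| Each pixel, degree at most 4 | 0 | 0.571 | 0.820 | 0.936 | 0.989 |
| Average, any graph | 0.594 | 0.812 | 0.858 | 0.933 | 0.987 |

## 5. Connections to Approximate Counting

We state the computational threshold (Section 5.1), show that ambiguous pixels cannot increase the weight of errors at confident ones (Section 5.2), and then give the algorithm (Section 5.3) and the reduction (Section 5.4).

### 5.1. The Computational Threshold

Given an instance with rational data and $0<\varepsilon<1/2$, consider three tasks:

1. Compute $\ln Z$ within additive error $\varepsilon$.
2. Compute every marginal $P(z_i=1)$ within additive error $\varepsilon$.
3. Sample from a distribution within total variation distance $\varepsilon$ of $P$.

"Polynomial" means polynomial in the input length and $1/\varepsilon$, with an exponent that may depend on the fixed parameters. The ROF solution can be computed exactly in polynomial time, since (2.1) is a rational convex quadratic program.

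**Theorem 5.1.** *Fix $\Delta\ge3$ and a rational $t>0$, and consider instances of maximum degree at most $\Delta$.*

*(a) If $t>t_\Delta$, there is a constant $K=K(\Delta,t)$ with the following property. Let $W=\{i:|\phi_i|<t\}$ be the set of ambiguous pixels. Join two pixels of $W$ if their distance in $G$ is at most $K\ln(n/\varepsilon)$, and let $k$ be the treewidth of the resulting graph. Then all three tasks can be solved in time $2^{O(k)}$ times a polynomial, the first two deterministically. In particular, the time is polynomial if $W=\emptyset$.*

*(b) If $t<t_\Delta$, a randomized polynomial-time algorithm for any one of the tasks gives an FPRAS for #BIS. This holds even for uniform instances with $\phi\equiv t$, where the common edge weight is part of the input.*

Since $t_\Delta$ is irrational, the two cases are exhaustive.

Part (a) allows an ambiguous object boundary. Suppose that $V\subset\mathbb Z^2$, that edges have bounded length, and that $W$ lies within a bounded distance of a closed curve. Suppose also that the shorter arc between any two points of the curve is at most a constant times their distance. Cut the curve into arcs of about unit length and assign each pixel of $W$ to a nearest arc. Each arc receives $O(1)$ pixels, and joined pixels are $O(\ln(n/\varepsilon))$ arcs apart in cyclic order. Hence $k=O(\ln(n/\varepsilon))$, and the running time is again polynomial.

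### 5.2. Conditioning on the Ambiguous Pixels

Assume $t>t_\Delta$ and put $x=e^{-t}<x_\Delta$. Let

$$V^+=\{\phi\ge t\},\qquad V^-=\{\phi\le-t\},\qquad V^*=V^+\cup V^-.$$

Fix $\eta\in\{0,1\}^W$, and let $z^\eta$ equal $\eta$ on $W$ and $\hat z$ on $V^*$. For an error set $Y\subseteq V^*$, define

$$w(Y)=\frac{P(z^\eta\text{ with the labels in }Y\text{ flipped})}{P(z^\eta)}.$$

This depends on $\eta$ only through the neighbors of $Y$. Call a set function *multiplicative* if it equals 1 at $\emptyset$ and factors over disjoint sets with no edge between them.

**Lemma 5.2.** *For every $\eta$ we have $w=w_0g$, where $w_0$ and $g$ are positive and multiplicative, $w_0$ is log-supermodular, $w_0(Y)\le x^{|Y|}$, and $g$ is nonincreasing. In particular, $w(Y)\le x^{|Y|}$.*

*Proof.* We use (2.2). By compatibility, no edge meeting $V^*$ is penalized in $z^\eta$. Each flipped pixel contributes a factor $e^{-|\phi_i|}\le x$. The edges meeting $V^*$ are of three kinds.

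- An edge inside $V^+$ or inside $V^-$ contributes a factor at most 1 if exactly one endpoint is flipped, and 1 otherwise.
- An edge between $V^*$ and $W$ contributes a factor at most 1 if its endpoint in $V^*$ is flipped, and 1 otherwise.
- An edge between $i\in V^+$ and $j\in V^-$ has $a_{ij}=1$. It contributes $a_{ji}\le1$ if both endpoints are flipped, and 1 otherwise.

Let $g$ be the product of the factors of the third kind, and $w_0$ the product of all others. Each factor of $w_0$ is log-supermodular, and each factor of $g$ is nonincreasing. Every factor equals 1 when $Y$ misses its pixel or edge, which gives multiplicativity. ∎

For $U\subseteq V^*$, define the polynomial

$$Z_U(u)=\sum_{Y\subseteq U}w(Y)\,u^{|Y|}.$$

The main step toward the algorithm is the following result, proved in the appendix.

**Proposition 5.3.** *There is $\rho=\rho(\Delta,t)>0$ such that, for every instance of maximum degree at most $\Delta$, every $\eta$ and every $U\subseteq V^*$, the polynomial $Z_U$ has no complex zero within distance $\rho$ of $[0,1]$.*

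### 5.3. The Algorithm

*Proof of Theorem 5.1(a).* We approximate $\ln Z_U(1)$ by a sum of local terms, uniformly in $\eta$, and then sum over $\eta$.

**Interpolation.** By [16, Lemma 2.2.3], there are $\beta>1$ and a real polynomial $\chi$, with $\chi(0)=0$ and $\chi(1)=1$, that maps the disk $|v|\le\beta$ into the open $\rho$-neighborhood of $[0,1]$. Both depend only on $\rho$, and a small perturbation makes the coefficients of $\chi$ rational.

For a power series $f$, let $\Lambda(f)$ be the sum of the coefficients of $v^0,\dots,v^m$ in $f(\chi(v))$. The functional $\Lambda$ is linear and vanishes on series divisible by $u^{m+1}$. All roots of $Z_U(\chi(v))$ have modulus greater than $\beta$. Factoring this polynomial and expanding each logarithm gives

$$|\ln Z_U(1)-\Lambda(\ln Z_U)|\le\frac{n\deg\chi}{\beta^m(\beta-1)}.$$

Let $\varepsilon'$ be a sufficiently small constant multiple of $\varepsilon/n$. Choose $m=O(\ln(n/\varepsilon))$ so that this error and $2(x/x_\Delta)^m$ are both at most $\varepsilon'$. Choose $K$ so that $m+1\le K\ln(n/\varepsilon)$.

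**Localization.** Define formal power series

$$\ell_C=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\ln Z_{C'},\qquad\text{so that}\qquad\ln Z_U=\sum_{C\subseteq U}\ell_C.$$

If each pixel is given its own variable, $\ell_C$ consists of the monomials of $\ln Z_C$ that involve every pixel of $C$. It is therefore divisible by $u^{|C|}$. It vanishes when $C$ is disconnected, because $Z_C$ then factors. Consequently, for all $\eta$ and $U$,

$$\Big|\ln Z_U(1)-\sum_{C\subseteq U\text{ connected},\ |C|\le m}\Lambda(\ell_C)\Big|\le\varepsilon'.\tag{5.1}$$

By (3.2), there are at most $2nx_\Delta^{-m}$ terms. They can be listed by growing connected sets one pixel at a time. Each term depends on $\eta$ only through the at most $\Delta m$ ambiguous neighbors of $C$, so it can be tabulated in time $e^{O(m)}$. These neighbors are pairwise within distance $m+1$, and hence form a clique of the graph in the theorem.

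**Partition function and marginals.** We have

$$Z=\sum_\eta e^{\langle\psi,z^\eta\rangle-L(z^\eta)}\,Z_{V^*}(1),$$

where the last factor depends on $\eta$. Substituting (5.1) changes each summand by a factor between $e^{-\varepsilon'}$ and $e^{\varepsilon'}$. The result is a binary Markov random field with polynomially many tabulated clique potentials, on a graph of treewidth $k$.

A tree decomposition of width $O(k)$ can be found in time $2^{O(k)}n$ [26]. The junction tree algorithm [27] then computes the partition function and marginals of this field, and samples from it, in the claimed time. This solves the first task, and the second for pixels in $W$. For $i\in V^*$, replacing $Z_{V^*}$ by $Z_{V^*\setminus\{i\}}$ gives an estimate of $Z\,P(z_i=\hat z_i)$.

**Sampling.** Draw $\eta$ from the Markov random field and set $U=V^*$. While $U$ is nonempty, choose $i\in U$ and draw the component $C$ of the error set that contains $i$, with $C=\emptyset$ if $i$ is not an error. Let $\bar C$ consist of $C$ and its neighbors, and put $\bar\emptyset=\{i\}$. The exact probability of $C$ is

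$$w(C)\,Z_{U\setminus\bar C}(1)/Z_U(1).$$

Given $C$, the remaining errors have weights $w$ on the subsets of $U\setminus\bar C$. We therefore replace $U$ by $U\setminus\bar C$ and continue.

By (3.2), components with more than $m$ pixels have total probability at most $2(x/x_\Delta)^m\le\varepsilon'$. We discard them and estimate the other probabilities by (5.1). There are at most $n+1$ draws, each with total variation error $O(\varepsilon')$.

Finally, each table entry is a polynomial of degree at most $m$ in weights from $(0,1]$, with coefficients of polynomial bit length. The later steps involve no subtraction. Floating-point arithmetic with polynomially many bits therefore suffices. ∎

### 5.4. Hardness Below the Threshold

*Proof of Theorem 5.1(b).* Now $x=e^{-t}\in(x_\Delta,1)$. Let $H$ be a bipartite graph with $N$ vertices and parts $H_1,H_2$, and let $I(H)$ be its number of independent sets. Put $\delta=\varepsilon/N$. We build a network whose closed sets simulate these independent sets.

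Represent each vertex $v$ of $H$ by a path of double arrows. In a closed set, each path is entirely present or entirely absent. Every path pixel has at most one further edge, used in one of three ways.

- **Port.** For each edge $uv$ of $H$ with $u\in H_1$, place a single arrow from a pixel on the path of $u$ to a pixel on the path of $v$.
- **Amplifier.** Attach a complete $(\Delta-1)$-ary tree with $h$ levels by its root, with all arrows directed toward the path. This multiplies the weight of a present path by $1+\tau_h$. Since $\tau_h\to\infty$, we can fix $h$ such that $b=x(1+\tau_h)>1$.
- **Tail.** Attach a path of $d$ pixels joined by double arrows, with a single arrow from one end to the main path. This multiplies the weight of a present path by $e^\gamma=1+x^d$. Choose $d$ with $x^2\delta\le x^d\le\delta$, so that $x^2\delta/2\le\gamma\le\delta$.

The amplifiers and tails of an absent path are forced to be absent and contribute weight 1. All degrees are at most $\Delta$.

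Choose an integer $M=O(1/\delta)$ with $M\gamma\ge2\ln b$. Give the path of $v$ its $\deg v$ ports, $J_v$ pixels with amplifiers, and $M$ spare pixels, of which $M_v$ receive tails. The logarithm of its total weight when present is

$$-t(\deg v+M)+J_v\ln b+M_v\gamma.$$

Choose $J_v\ge0$ so that the first two terms sum to a number in $[-2\ln b,0]$. Then choose $0\le M_v\le M$ so that the whole expression lies in $[-\delta,\delta]$. Both target intervals are at least two steps wide, so finite precision suffices for these choices. The network has $n=\mathrm{poly}(N/\varepsilon)$ pixels.

A set $X$ of present paths respects the ports exactly when $(X\cap H_1)\cup(H_2\setminus X)$ is independent in $H$. Each such $X$ has total weight in $[e^{-\varepsilon},e^{\varepsilon}]$. Take $\lambda=n+\lceil\ln(1/\varepsilon)\rceil$. The data are then rational, and the sets that are not closed have total weight at most $\varepsilon$. Since the empty set is closed and has weight 1,

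$$|\ln Z-tn-\ln I(H)|\le2\varepsilon.$$

This proves the claim for the first task.

The marginal of a pixel on the path of $v$ determines, within $O(\varepsilon)$, the probability that a uniform independent set avoids $v$. That probability equals $I(H-v)/I(H)$ and is at least $1/2$. Deleting the vertices one at a time and multiplying the estimates, each computed with accuracy $O(\varepsilon/N)$, approximates $1/I(H)$. This proves the claim for the second task. A sampler estimates marginals by averaging, which covers the third. ∎

## 6. Conclusions

For graph cut priors, the AMF output gives rigorous information about the exact posterior. Its averaged error estimates obey sharp bounds on every graph. On graphs of maximum degree $\Delta$, the single number $c_\Delta$ marks both the onset of pixelwise guarantees and the boundary between #BIS-hard and polynomial-time inference. These guarantees refer to the assumed Bayesian model, and the polynomial algorithm is not meant to compete with an ROF solver in speed.

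The threshold is sharp for the class of all graphs of a given maximum degree. For the four-neighbor lattice alone, we have shown only that the pixelwise threshold lies between $2/3$ and $27/31$, and we make no hardness claim. By Theorem 3.1, finding that threshold for arbitrary weights is an extremal problem about subtrees of trees in $\mathbb Z^2$, which we leave open.

## Appendix: Zeros of the Conditional Partition Function

We prove Proposition 5.3 in the notation of Section 5.2. The difficulty is that conditioning on an error can force many further errors when the edge weights are large. We avoid this by comparing two distributions only after enclosing their disagreement in a boundary free of errors.

For $0<s\le1$, let $P_U$ be the distribution on subsets of $U$ proportional to $w(Y)s^{|Y|}$. Write $U-i$ for $U\setminus\{i\}$. As before, $\bar C$ consists of $C$ and its neighbors, and $\bar\emptyset=\{i\}$.

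**Lemma A.1.** *For $i\in U$ there is a random triple $(C,B,B')$ with the following properties.*

*(i) $C$ is empty or a connected subset of $U$ containing $i$, and $B,B'\subseteq C$.*

*(ii) $\Pr(C=C_0)\le x^{|C_0|}$ for every $C_0$.*

*(iii) If $Y_0$ has conditional distribution $P_{U\setminus\bar C}$ given the triple, then $B\cup Y_0$ has distribution $P_U$ and $B'\cup Y_0$ has distribution $P_{U-i}$.*

*Proof.* Let $\mu$ be the distribution on subsets of $U$ proportional to $w_0(Y)s^{|Y|}$. Since $w_0$ is log-supermodular and $g$ is nonincreasing,

$$w_0(Y\cup Y')\,w(Y\cap Y')\ge w(Y)\,w_0(Y').$$

Let $B\subseteq C\subseteq D\subseteq U$. If $Y\cap D=B$ and $Y'\cap D=C$, then $Y\cap Y'$ and $Y\cup Y'$ meet $D$ in $B$ and $C$, respectively. Holley's inequality therefore applies to the conditional distributions. For $v\in U\setminus D$ it gives

$$P_U(v\in Y\mid Y\cap D=B)\le\mu(v\in Y\mid Y\cap D=C).\tag{A.1}$$

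Start with $D=C=B=B'=\emptyset$ and reveal pixels one at a time. Reveal $i$ first. After that, reveal the first unrevealed pixel of $U$ adjacent to $C$, in a fixed order, and stop when there is none.

To reveal $v$, draw a fresh uniform variable $\xi\in[0,1]$ and make these updates simultaneously:

- add $v$ to $D$;
- add $v$ to $C$ if $\xi<\mu(v\in Y\mid Y\cap D=C)$;
- add $v$ to $B$ if $\xi<P_U(v\in Y\mid Y\cap D=B)$;
- add $v$ to $B'$ if $\xi<P_{U-i}(v\in Y\mid Y\cap D=B')$.

The pixel $i$ never enters $B'$. Once $i\in D$, the last conditional probability is unchanged if $P_{U-i}$ is replaced by $P_U$. Thus (A.1) preserves both $B\subseteq C$ and $B'\subseteq C$, which proves (i).

The final $C$ is distributed as the component of $i$ in a sample from $\mu$. Deleting a specified component $C_0$ is an injective map that divides the weight by $w_0(C_0)s^{|C_0|}\le x^{|C_0|}$. This proves (ii).

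For each fixed $Y_1$, the quantity $P_U(Y=Y_1\mid Y\cap D=B)$ is a martingale during the exploration. Indeed, the next pixel is determined by the past, and its membership in $B$ is drawn from the correct conditional distribution. Completing the final $B$ according to $P_U(\,\cdot\mid Y\cap D=B)$ therefore yields a sample from $P_U$. The same argument applies to $B'$ and $P_{U-i}$.

At termination, $D=U\cap\bar C$, and no edge joins $C$ to $U\setminus D$. By multiplicativity, both completions have distribution $P_{U\setminus\bar C}$. This proves (iii). ∎

*Proof of Proposition 5.3.* Since $x<x_\Delta$, we can choose $\kappa\in(0,1)$ with

$$y:=x(1-\kappa)^{-(\Delta+1)}<x_\Delta.$$

Next choose $\delta\in(0,1)$ so small that

$$\delta j(1+\delta)^jy^j\le\frac\kappa2\,x_\Delta^j\qquad\text{for all }j\ge1.\tag{A.2}$$

Both constants depend only on $\Delta$ and $t$.

Consider either of the following families of complex numbers, indexed by $U\subseteq V^*$:

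1. $F_U=Z_U(u)$, for a fixed $u$ with $|u|\le\delta$.
2. $F_U=Z_U(s\zeta)/Z_U(s)=\mathbb E_{P_U}\zeta^{|Y|}$, for fixed $0<s\le1$ and $|\zeta-1|\le\delta$.

In both cases $F_\emptyset=1$. We claim that, for $i\in U$,

$$F_U-F_{U-i}=\sum_C\gamma_C\,F_{U\setminus\bar C},\qquad|\gamma_C|\le\delta|C|(1+\delta)^{|C|}x^{|C|},\tag{A.3}$$

where $C$ runs over the connected subsets of $U$ containing $i$, and the coefficients may depend on $U$ and $i$.

For the first family, decompose by the component of $i$, which gives $\gamma_C=w(C)u^{|C|}$. For the second, Lemma A.1(iii) gives

$$F_U-F_{U-i}=\mathbb E\big[(\zeta^{|B|}-\zeta^{|B'|})\,F_{U\setminus\bar C}\big].$$

The contribution of $C=\emptyset$ is zero. Otherwise $|\zeta^{|B|}-\zeta^{|B'|}|\le\delta|C|(1+\delta)^{|C|}$, and Lemma A.1(ii) yields (A.3).

We now show by induction on $|U|$ that

$$F_U\ne0\qquad\text{and}\qquad|F_U/F_{U-i}-1|\le\kappa\quad\text{for all }i\in U.$$

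This holds for $U=\emptyset$. For the induction step, note that $U\setminus\bar C$ arises from $U-i$ by deleting at most $(\Delta+1)|C|$ pixels. By the induction hypothesis, each deletion multiplies $|F|$ by at most $(1-\kappa)^{-1}$. Equations (A.3), (A.2) and (3.2) then give

$$\left|\frac{F_U}{F_{U-i}}-1\right|\le\sum_C\delta|C|(1+\delta)^{|C|}y^{|C|}\le\frac\kappa2\sum_Cx_\Delta^{|C|}\le\kappa.$$

Since $\kappa<1$, it follows that $F_U\ne0$.

Finally, put $\rho=\delta^2/2$ and suppose that $|u-s|\le\rho$ for some $s\in[0,1]$. If $s\le\delta/2$, then $|u|\le\delta$ and the first family applies. Otherwise $|u/s-1|\le\delta$, and the second applies with $\zeta=u/s$. In both cases $Z_U(u)\ne0$. ∎

## References

[1] M. Niethammer, K. M. Pohl, F. Janoos and W. M. Wells III, *Active mean fields for probabilistic image segmentation: connections with Chan–Vese and Rudin–Osher–Fatemi models*, SIAM J. Imaging Sci. 10 (2017); arXiv:1501.05680.

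[2] L. Rudin, S. Osher and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D 60 (1992).

[3] A. Chambolle and J. Darbon, *On total variation minimization and surface evolution using parametric maximum flows*, Int. J. Comput. Vis. 84 (2009).

[4] J. Djolonga and A. Krause, *From MAP to marginals: variational inference in Bayesian submodular models*, NIPS, 2014.

[5] J. Djolonga and A. Krause, *Scalable variational inference in log-supermodular models*, ICML, 2015; arXiv:1502.06531.

[6] T. Shpakova and F. Bach, *Parameter learning for log-supermodular distributions*, NIPS, 2016; arXiv:1608.05258.

[7] M. Jerrum and A. Sinclair, *Polynomial-time approximation algorithms for the Ising model*, SIAM J. Comput. 22 (1993).

[8] L. A. Goldberg and M. Jerrum, *The complexity of ferromagnetic Ising with local fields*, Combin. Probab. Comput. 16 (2007).

[9] M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum, *The relative complexity of approximate counting problems*, Algorithmica 38 (2004).

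[10] J. Liu and Y. Yin, *Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time*, arXiv:2611.06657.

[11] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran and Q. Wu, *Approximation algorithms for the random-field Ising model*, arXiv:2108.11889.

[12] J. Liu, P. Lu and C. Zhang, *The complexity of ferromagnetic two-spin systems with external fields*, arXiv:1402.4346.

[13] H. Guo and P. Lu, *Uniqueness, spatial mixing, and approximation for ferromagnetic 2-spin systems*, arXiv:1511.00493.

[14] W. Feng, H. Guo and Y. Yang, *Fast counting and sampling for ferromagnetic two-spin systems*, arXiv:2607.05248.

[15] T. Helmuth, W. Perkins and G. Regts, *Algorithmic Pirogov–Sinai theory*, arXiv:1806.11548.

[16] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[17] V. Patel and G. Regts, *Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials*, SIAM J. Comput. 46 (2017).

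[18] J. van den Berg and C. Maes, *Disagreement percolation in the study of Markov fields*, Ann. Probab. 22 (1994).

[19] R. L. Dobrushin, *Estimates of semi-invariants for the Ising model at low temperatures*, Amer. Math. Soc. Transl. Ser. 2, 177 (1996).

[20] S. Shao and K. Shi, *Coupling independence implies zero-freeness*, arXiv:2610.12456.

[21] R. G. Edwards and A. D. Sokal, *Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm*, Phys. Rev. D 38 (1988).

[22] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, *Correlation inequalities on some partially ordered sets*, Comm. Math. Phys. 22 (1971).

[23] R. Holley, *Remarks on the FKG inequalities*, Comm. Math. Phys. 36 (1974).

[24] C. Borgs, J. Chayes, J. Kahn and L. Lovász, *Left and right convergence of graphs with bounded degree*, Random Structures Algorithms 42 (2013).

[25] S. Fujishige, *Lexicographically optimal base of a polymatroid with respect to a weight vector*, Math. Oper. Res. 5 (1980).

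[26] H. L. Bodlaender, P. G. Drange, M. S. Dregi, F. V. Fomin, D. Lokshtanov and M. Pilipczuk, *A $c^kn$ 5-approximation algorithm for treewidth*, SIAM J. Comput. 45 (2016).

[27] M. J. Wainwright and M. I. Jordan, *Graphical models, exponential families, and variational inference*, Found. Trends Mach. Learn. 1 (2008).
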